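# Decentralized TD Tracking with Network-Independent Stepsizes and its Finite-Time Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies decentralized temporal-difference tracking (DTDT), in which agents with private rewards evaluate a policy over a communication graph. Existing guarantees need a stepsize that vanishes with the spectral gap $\delta$ of the graph. We prove that, for symmetric positive semidefinite weights and discount factor $\gamma$, every stepsize $\alpha\le\min\{1-\gamma,10^{-3}\}$ works on every connected graph and every ergodic chain, without projection. The limiting mean-square error is $\mathcal O(\alpha)$ uniformly over graphs, and the network adds only a term proportional to $1/\delta$ to the sample complexity, up to logarithms. Lower bounds match the limiting errors graph by graph. Moreover, along every trajectory, the agents' time averages are within $\mathcal O(1/T)$ of that of centralized TD. For asymmetric normal weights whose Laplacian spectrum lies in a sector of half-angle $\psi$, the threshold for a network-independent stepsize is $\cos2\psi=\gamma$.

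## 1 Introduction

Policy evaluation is a basic step of reinforcement learning, and temporal-difference (TD) learning [2] is the standard way to perform it from streaming data. With linear features, its asymptotic convergence is classical [3]. Finite-time bounds under Markovian data are known with projection [4] and without it [5, 6].

In the cooperative multi-agent problem, all agents see the same states, but each sees only its own rewards. Consensus-based decentralized TD learning (DTDL) is analyzed in [7, 8], and is asymptotically network independent under decaying stepsizes [9]. Wang, Lu, Giannakis, Tesauro, and Sun [1] added gradient tracking to obtain DTDT; see also [10]. Their main theorem states linear convergence under Markovian data to an $\mathcal O(\alpha)$ neighborhood that does not involve the number of agents. The graph nevertheless enters through the gap $\delta$. Their stepsize is $\mathcal O(\delta^3)$, which is $\mathcal O(N^{-6})$ on a ring of $N$ agents.

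Later guarantees also depend on the gap. The error bound for primal-dual TD [11] deteriorates as connectivity weakens. Push-pull TD tracking [12] handles directed graphs, with network-dependent stepsizes and, for Markovian data, a projection. For strongly convex optimization with independent noise, the network terms of stochastic gradient tracking were improved in [13] and made sharp in [14], again for stepsizes limited by the gap. Network-independent stepsizes are known in deterministic convex optimization [15]. However, TD updates are correlated in time, are not gradients, and are not monotone sample by sample.

We keep the algorithm of [1] and remove the gap from both its stepsize and its limiting error (Thms. 1 and 2). We then compare the agents with centralized TD on arbitrary trajectories (Thm. 3), and determine how much asymmetry the weights may have (Thm. 4). Section 5 gives lower bounds and separates DTDT from DTDL.

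Several ingredients are borrowed. Tracking is interpreted as integral action in [16], passivity is applied to distributed optimization in [17], and Lyapunov functions with a primal-dual cross term appear in [18, 11]. Trajectory-wise analysis of TD goes back to [19]. We also use the stationary-process viewpoint of [20], the Poisson equation [21], and a convolution argument like that of [14]. The main new step is Lemma 3: a single energy function that dissipates along every trajectory, however weak the network is.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|x\|_{L^2}^2=\mathbb E\|x\|^2$. Unless stated otherwise, $c,C>0$ are numerical constants that may change between occurrences.

## 2 Preliminaries

### 2.1 Markov chains and sampling

A fixed policy induces a transition matrix $P$ on a finite state space, and $\gamma\in[0,1)$ is the discount factor.

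**Assumption 1** (*Ergodicity*). *$P$ is irreducible and aperiodic, with stationary law $\pi$.*

A transition $\zeta_t$ consists of a state $s_t$, an action, and a next state $s_t'$. For *i.i.d. data*, the transitions are independent and $s_t\sim\pi$. For *Markovian data*, $s_{t+1}=s_t'$ and $s_0$ has any law. Let $\mathcal F_t$ be generated by $\{\zeta_k\}_{k<t}$, together with $s_t$ in the Markovian case.

Let $\tau$ be the least $k\ge1$ such that any two rows of $P^k$ are within total variation $1/2$. Then [22, Ch. 4]

$$\|P^k(s,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor k/\tau\rfloor}.\tag{1}$$

### 2.2 TD learning with linear features

**Assumption 2** (*Features*). *The vectors $\phi(s)$ span $\mathbb R^d$, and $\|\phi(s)\|\le1$.*

Write $\phi_t=\phi(s_t)$, $\phi_t'=\phi(s_t')$, and $A_t=\phi_t(\gamma\phi_t'-\phi_t)^\top$, so that $\|A_t\|_{\rm op}\le2$. Centralized TD with rewards $\bar r_t$ is

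$$\bar\theta_{t+1}=\bar\theta_t+\alpha(A_t\bar\theta_t+\bar r_t\phi_t).\tag{2}$$

Let $A=\mathbb E_\pi A_t$ and $\theta^*=-A^{-1}\mathbb E_\pi[\bar r_t\phi_t]$. The least eigenvalue $\mu$ of $-(A+A^\top)/2$ is positive [3] and at most $2$. For Markovian data, define

$$m:=\tau\lceil\log_2(8/\mu)\rceil,\qquad\chi:=1+\alpha m^2/\tau .$$

Thus $\chi\le2$ once $\alpha\tau\lceil\log_2(8/\mu)\rceil^2\le1$. For i.i.d. data, set $\tau=\chi=1$ and $m=0$.

## 3 Multi-agent MDPs and decentralized TD tracking

### 3.1 Multi-agent MDPs

Agent $n\in\{1,\dots,N\}$ receives the private reward $r_t^n=r^n(\zeta_t)$. Let $r_t\in\mathbb R^N$ collect these rewards, and let $\bar r_t$ be their mean. The noise level and the reward spread are the following maxima over transitions:

$$\sigma:=\max|\bar r_t+(\gamma\phi_t'-\phi_t)^\top\theta^*|,\qquad R:=\max N^{-1/2}\|r_t-\bar r_t\mathbf 1\|.$$

For rewards in $[0,r_{\max}]$, we have $\sigma\le r_{\max}+2\|\theta^*\|$ and $R\le r_{\max}/2$.

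**Assumption 3.** *The weight matrix $W$ is doubly stochastic, and $\eta:=\|W-\mathbf 1\mathbf 1^\top/N\|_{\rm op}<1$.*

For symmetric $W$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$, we distinguish the two ends of the spectrum, as in [13, 14]:

$$\delta:=1-\max\{\lambda_2,0\},\qquad\nu:=1+\min\{\lambda_N,0\}.$$

For asymmetric $W$, set $\delta=\nu=1-\eta$. Every connected undirected graph has symmetric weights $W\succeq0$, such as lazy Metropolis weights. For these, $\nu=1$.

### 3.2 Decentralized TD tracking

The rows of $\Theta_t,\Psi_t\in\mathbb R^{N\times d}$ are the agents' estimates $\theta_t^n$ and their trackers. With $G_t=\Theta_tA_t^\top+r_t\phi_t^\top$, DTDT is

$$\Theta_{t+1}=W\Theta_t+\alpha\Psi_t,\qquad\Psi_{t+1}=W\Psi_t+G_{t+1}-G_t,\tag{3}$$

where $\Theta_0=\mathbf 1\theta_0^\top$ and $\Psi_0=G_0$. This is [1, Alg. 1] after its first iteration, which leaves the estimates unchanged. DTDL is the recursion $\Theta_{t+1}=W\Theta_t+\alpha G_t$.

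With $\bar\theta_t=\Theta_t^\top\mathbf 1/N$, define

$$X_t:=N^{-1/2}(\Theta_t-\mathbf 1\bar\theta_t^\top),\qquad\mathcal E_t:=\mathbb E\|\bar\theta_t-\theta^*\|^2,\qquad\mathcal C_t:=\mathbb E\|X_t\|^2.$$

The agents' mean-square error is $N^{-1}\sum_n\mathbb E\|\theta_t^n-\theta^*\|^2=\mathcal E_t+\mathcal C_t$.

### 3.3 Average and disagreement dynamics

Put $L=I-W$, $U_t=L\sum_{k<t}X_k$, and $B_t=N^{-1/2}(r_t-\bar r_t\mathbf 1)\phi_t^\top$. Note that $\|B_t\|\le R$.

**Lemma 1.** *The average $\bar\theta_t$ obeys (2). Moreover, $X_0=U_0=0$ and*

$$X_{t+1}=X_t-2LX_t-LU_t+\alpha(X_tA_t^\top+B_t),\qquad U_{t+1}=U_t+LX_t.\tag{4}$$

Suppose $W$ is symmetric, and let $v\perp\mathbf 1$ be a unit vector with $Lv=\ell v$. The *mode* $z_t=(x_t,u_t)=(X_t^\top v,U_t^\top v)$ then solves

$$x_{t+1}=x_t-2\ell x_t-\ell u_t+\alpha A_tx_t+w_t,\qquad u_{t+1}=u_t+\ell x_t,\tag{5}$$

with $w_t=\alpha\rho_t\phi_t$ and $\rho_t=N^{-1/2}v^\top r_t$. The error $\bar\theta_t-\theta^*$ also solves (5), with $\ell=0$, $u_t=0$, and $\rho_t=\bar r_t+(\gamma\phi_t'-\phi_t)^\top\theta^*$.

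## 4 Finite-time analysis of decentralized TD tracking

We treat the disagreement in two ways, according to whether the network mixes it faster or slower than TD moves it. The first lemma covers the fast part. Let $H_k:=W^k-kLW^{k-1}$, with $H_0=I$.

**Lemma 2** (Fast components). *Let $\Pi$ be an orthogonal projector commuting with $W$. Suppose that $4\alpha M\le\beta\le1/2$ and that, for all $k\ge0$,*

$$\|\Pi H_k\|_{\rm op}\le M(1-\beta)^k,\qquad\|k\Pi W^{k-1}\|_{\rm op}\le\beta^{-1}(1-\beta)^k.$$

*Then $\mathbb E\|\Pi X_t\|^2\le C\alpha^2R^2(\beta^{-2}e^{-\beta t}+M^2\tau/\beta)$. Also, $\|\sum_{t<T}\Pi X_t\|\le2\alpha R/\beta^2$ for every data sequence.*

Lemmas 3–5 concern the slow part. They assume $0\le\ell\le16\alpha$ and $\alpha\le10^{-3}$, and also $\alpha\le1-\gamma$ for Markovian data. When expectations are taken, solutions of (5) are square integrable and adapted to $\mathcal F_t$. Set $\varepsilon=\ell/(64\alpha)$ and $p_t=x_t+\varepsilon u_t$, and define

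$$\begin{aligned}
q_t(x)&:=[(\gamma\phi_t'-\phi_t)^\top x]^2+(1-\gamma)(\phi_t^\top x)^2,\\
V_t&:=\|z_t\|^2+2\varepsilon\langle x_t,u_t\rangle-\alpha\gamma(\phi_t^\top x_t)^2,\\
D_t&:=\ell\|x_t\|^2+\frac{\ell^2}{256\alpha}\|u_t\|^2+\frac\alpha2q_t(x_t).
\end{aligned}$$

For i.i.d. data, the last term of $V_t$ is omitted.

**Lemma 3** (Dissipation). *Every solution of (5) satisfies*

$$\tfrac12\|z_t\|^2\le V_t\le\tfrac54\|z_t\|^2,\qquad D_t\ge\frac{\ell^2\|z_t\|^2}{256\alpha},\qquad\|z_{t+1}-z_t\|^2\le512\alpha D_t+6\|w_t\|^2.\tag{6}$$

*Along every sequence with $s_{t+1}=s_t'$, and in expectation for i.i.d. data,*

$$V_{t+1}-V_t\le-D_t+2\langle p_t,w_t\rangle+18\|w_t\|^2.\tag{7}$$

**Lemma 4** (Free response). *Let $w_t=0$ from some starting time on, and relabel that time as $0$.*

*(a) $\|z_t\|\le2e^{-\ell^2t/(640\alpha)}\|z_0\|$. This holds pathwise for Markovian data and in $L^2$ for i.i.d. data.*

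*(b) If $\ell=0$, then $\|x_t\|_{L^2}\le Ce^{-c\alpha\mu t/\chi^2}\|x_0\|_{L^2}$.*

*(c) $\|x_t\|_{L^2}\le Ce^{-c\ell^2t/\alpha}\big(\|x_0\|_{L^2}+\frac{\chi^2\ell}{\ell+\alpha\mu}\|u_0\|_{L^2}\big)$.*

For a scalar $\rho_t=\rho(\zeta_t)$, define

$$b=\mathbb E_\pi[\rho_t\phi_t],\qquad h(s)=\sum_{k\ge0}\mathbb E[\rho_k\phi_k-b\mid s_0=s],\qquad\varsigma^2=\mathbb E_\pi\rho_t^2+\tau^{-2}\mathbb E_\pi\|h\|^2,$$

except that $h=0$ for i.i.d. data.

**Lemma 5** (Forced response). *Let the data be stationary, $z_0=0$, and $w_t=\alpha\rho_t\phi_t$. If $\ell=0$, assume $b=0$. Then*

$$\mathbb E\|x_t\|^2\le C\chi^6\alpha^2\varsigma^2\left[\frac{\tau}{\ell+\alpha\mu}+\mathbb 1_{\{\ell>0\}}\frac{e^{-c\ell^2t/\alpha}}{(\ell+\alpha\mu)^2}\right].$$

Lemmas 1–5 are proved in Appendices E–I.

### 4.1 I.I.D. data

**Theorem 1.** *Let As. 1–3 hold, let the data be i.i.d., and let $0<\alpha\le\min\{\nu^2/32,10^{-3}\}$. For all $t\ge0$,*

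$$\mathcal E_t\le Ce^{-c\alpha\mu t}\|\theta_0-\theta^*\|^2+\frac{C\alpha\sigma^2}{\mu},\qquad
\mathcal C_t\le C\alpha^2R^2\left[\frac{e^{-c\delta^2t/(\delta+\alpha)}}{(\delta+\alpha\mu)^2}+\frac1{\delta+\alpha\mu}+\frac1{\nu^3}\right].$$

**Remark 1.** For small $\alpha$, the factor $\delta^{-1}+\nu^{-3}$ is the one found for optimization in [14]. Thm. 1 also covers $\alpha\gg\delta$, and shows that $\delta^{-1}$ saturates at $(\alpha\mu)^{-1}$.

### 4.2 Markovian data

Our main result follows.

**Theorem 2.** *Let As. 1–3 hold, let the data be Markovian with any initial law, and let*

$$0<\alpha\le\bar\alpha:=\min\{1-\gamma,\ \nu^2/32,\ 10^{-3}\}.$$

*For all $t\ge0$,*

$$\mathcal E_t\le Ce^{-c\alpha\mu t/\chi^2}\|\theta_0-\theta^*\|^2+C\chi^6\frac{\alpha\tau\sigma^2}{\mu},\tag{8}$$

$$\mathcal C_t\le C\chi^6\alpha^2R^2\left[\frac{e^{-c\delta^2t/(\delta+\alpha)}}{(\delta+\alpha\mu)^2}+\frac\tau{\delta+\alpha\mu}+\frac\tau{\nu^3}\right].\tag{9}$$

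*In particular, for symmetric $W\succeq0$, the limit $\bar\alpha$ depends only on $\gamma$, and on every graph*

$$\limsup_{t\to\infty}\,(\mathcal E_t+\mathcal C_t)\le C\chi^6\,\alpha\tau(\sigma^2+R^2)/\mu.$$

**Corollary 1.** *For symmetric $W\succeq0$, a suitable constant stepsize gives $\mathcal E_t+\mathcal C_t\le\epsilon$ after*

$$\tilde{\mathcal O}\left(\frac{\tau(\sigma^2+R^2)}{\mu^2\epsilon}+\frac{\tau+(1-\gamma)^{-1}}{\mu}+\frac1{\delta\sqrt\mu}\right)$$

*iterations, where $\tilde{\mathcal O}$ hides logarithmic factors.*

**Remark 2.** Conditions (48c) and (50) of [1] force $\alpha=\mathcal O(\mu(1-\eta)^3)$. The time constant $1/(\alpha\mu)$ is then at least of order $\mu^{-2}\delta^{-3}$, against the network term $\mu^{-1/2}\delta^{-1}$ above. On a ring, $N^6$ becomes $N^2$. In addition, the radius in [1, (54)] is proportional to $\alpha/(1-\rho_{\rm m})$ with $1-\rho_{\rm m}=\mathcal O(\alpha)$. As derived there, it does not vanish with $\alpha$. Our proof uses no estimate from [1].

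**Remark 3.** If $16\alpha<\delta$, as in [1], the disagreement has no slow part. The proof then gives (9) with $\chi$ replaced by $1$ and without the condition $\alpha\le1-\gamma$. By Lemma 1, any centralized bound, such as that of [5], may replace (8).

Because (7) holds pathwise, we also obtain a guarantee that involves no probability.

**Theorem 3.** *Let As. 3 hold, $\|\phi(s)\|\le1$, and $0<\alpha\le\bar\alpha$. For every sequence of transitions with $s_{t+1}=s_t'$ and every $T\ge1$,*

$$\left(\frac1N\sum_{n=1}^N\Big\|\frac1T\sum_{t<T}(\theta_t^n-\bar\theta_t)\Big\|^2\right)^{1/2}\le\frac{\alpha R}{T}\left(\frac{63}{\delta^2\sqrt{1-\gamma}}+\frac8{\nu^2}\right).\tag{10}$$

Each agent's time average therefore inherits the limit of averaged centralized TD, and any central limit theorem for it, at the same *constant* stepsize. For vanishing stepsizes, equivalences of this kind are known [23].

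### 4.3 Asymmetric weights

For asymmetric $W$, Thm. 2 requires $\alpha\le(1-\eta)^2/32$. Whether this dependence can be removed is governed by the discount factor.

For $\psi\in[0,\pi/4]$, let $\mathcal W_\psi$ consist of the normal matrices, of any size, that satisfy As. 3, have diagonal entries at least $1/2$, and obey $|\arg(1-\lambda)|\le\psi$ for every eigenvalue $\lambda\ne1$. Write $\bar\delta=\min_{\lambda\ne1}|1-\lambda|$.

**Theorem 4.** *(a) Let As. 1–2 hold and $\cos2\psi>\gamma$. There are $\alpha_0,c',C'>0$, depending only on $(P,\phi,\gamma,\psi)$, such that for all $W\in\mathcal W_\psi$, all $\alpha\le\alpha_0$, and both data models, (8) holds and*

$$\mathcal C_t\le C'\alpha^2R^2\left[\frac{e^{-c'\bar\delta^2t/(\bar\delta+\alpha)}}{(\bar\delta+\alpha)^2}+\frac1{\bar\delta+\alpha}\right].$$

*(b) Let $\cos2\psi<\gamma$. There is a four-agent problem satisfying As. 1–2 such that, for every $\alpha>0$, some $W\in\mathcal W_\psi$ makes $\mathcal C_t$ unbounded under i.i.d. data.*

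## 5 Lower bounds

**Proposition 1.** *Fix a symmetric $W$ satisfying As. 3, with $N\ge2$. In (a)–(c), let $W\succeq0$.*

*(a) For any $\gamma,\sigma,R$ and $\varrho\in[0,1)$, there is a two-state Markovian problem with $\mu=1-\gamma$ and $\frac12\le(1-\varrho)\tau\le2$ that has the following property. If $\alpha\le\bar\alpha$ and $(\delta+\alpha\mu)\tau\le1/2$, then*

$$\lim_t\mathcal E_t\ge\frac{c\alpha\tau\sigma^2}{\mu},\qquad\lim_t\mathcal C_t\ge\frac{c\alpha^2\tau R^2}{\delta+\alpha\mu}.$$

*(b) There is a one-state problem with $\gamma=0$ and $\mu=1$ such that, if $2\delta+\alpha\le1$ and $t\ge2/(\delta+\alpha)$, then*

$$\mathcal C_t\ge\frac{c\alpha^2R^2}{(\delta+\alpha)^2}e^{-C\delta^2t/(\delta+\alpha)}.$$

*Moreover, the left side of (10) is asymptotic to $\alpha R/(\delta^2T)$.*

*(c) On that problem, DTDL with any $\alpha\le1-\delta$ has $\mathcal C_t\to\alpha^2R^2/(\delta+\alpha)^2$. If $R=|\theta_0-\theta^*|=1$, it needs $t\ge3/(8\delta\sqrt\epsilon)$ to reach $\mathcal E_t+\mathcal C_t\le\epsilon\le1/16$.*

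*(d) If $\lambda_N<0$ and $\alpha>\nu^2/2$, then DTDT is unbounded on a one-state problem.*

Thus, in the range of (a) and with $\chi\le2$, both limiting errors in Thm. 2 are sharp up to numerical constants. The transient exponent in (9), the order $\alpha/(\delta^2T)$ in (10), and the order $\nu^2$ in $\bar\alpha$ cannot be improved either.

Part (c) quantifies the benefit of tracking at constant stepsizes. DTDT needs $\tilde{\mathcal O}(\epsilon^{-1}+\delta^{-1})$ iterations, whereas DTDL can need $\Omega(\delta^{-1}\epsilon^{-1/2})$.

## 6 Closing discussion

With symmetric positive semidefinite weights, DTDT is stable for stepsizes chosen from the discount factor alone, and its limiting error is bounded uniformly over graphs. Some questions remain. The numerical constants and the power of $\chi$ are not optimized, and the constants in Thm. 4(a) are not explicit. Thm. 4 leaves open the boundary $\cos2\psi=\gamma$ and non-normal weights, and its negative part is proved only for i.i.d. data.

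## Broader impact

This work is theoretical. Keeping rewards local, as DTDT does, is not a formal privacy guarantee.

# Supplementary Material

## A Proof of Theorems 1 and 2 and Corollary 1

For symmetric $W$, let $\Pi_{\rm s},\Pi_{\rm f},\Pi_-$ project onto the eigenspaces of $L$ with eigenvalues in $(0,16\alpha]$, $(16\alpha,1]$, and $(1,2)$, respectively. Eigenvalues in the first two groups are at least $\delta$. For asymmetric $W$, set $\Pi_-=I-\mathbf 1\mathbf 1^\top/N$ and $\Pi_{\rm s}=\Pi_{\rm f}=0$. In either case, $X_t$ is the orthogonal sum of its three projections.

*Fast components.* We use the inequality $a^k+k\beta a^{k-1}\le(a+\beta)^k$ for $a,\beta\ge0$. For $0<\ell\le1$ and $a=1-\ell$, it gives

$$a^k+k\ell a^{k-1}\le2(1-\ell/2)^k,\qquad ka^{k-1}\le(2/\ell)(1-\ell/2)^k.$$

Hence Lemma 2 applies to $\Pi_{\rm f}$ with $M=2$ and $\beta=\max\{\delta,16\alpha\}/2$. Since $\beta\ge(\delta+2\alpha)/4$, this component is bounded by the first two terms of (9).

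Next, $\|\Pi_-W\|_{\rm op}\le1-\nu$ and $\|L\|_{\rm op}\le2$. The same inequality shows that Lemma 2 applies to $\Pi_-$ with $M=4/\nu$ and $\beta=\nu/2$, because $\alpha\le\nu^2/32$. This component contributes at most $C\alpha^2R^2\tau/\nu^3$.

*Slow modes, stationary data.* Let $j$ index an orthonormal eigenbasis of the range of $\Pi_{\rm s}$. Bessel's inequality and (1) give $\sum_j(\rho_t^j)^2\le R^2$ and

$$\sum_j\|h^j(s)\|^2\le\Big(2R\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}\Big)^2=16\tau^2R^2.$$

Therefore $\sum_j\varsigma_j^2\le17R^2$. Summing Lemma 5 over $j$, with $\ell_j\ge\delta$, proves (9).

For (8), split $\bar\theta_t-\theta^*$ into the free response from $\theta_0-\theta^*$ and the forced response from $0$. Lemma 4(b) bounds the former under any initial law. Lemma 5 bounds the latter, since $b=0$ and $\varsigma^2\le17\sigma^2$. This proves Thm. 1, and Thm. 2 when $s_0\sim\pi$.

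*Arbitrary initial law.* Only the forced responses remain to be treated. Couple the trajectory with a stationary one in blocks of length $\tau$, using a maximal coupling of the block endpoints. Once two endpoints agree, use the same transitions for both. The meeting time $T_{\rm c}$ satisfies $\Pr(T_{\rm c}>k\tau)\le2^{-k}$, so $\mathbb ET_{\rm c}^2\le C\tau^2$.

Mark the stationary run by a tilde. By linearity and the pathwise Lemma 4(a), $\|z_t\|\le2\alpha\sum_{k<t}|\rho_k|$, and likewise for $\tilde z_t$. After $T_{\rm c}$, their difference is a free solution. Hence, for all $t$,

$$\|z_t-\tilde z_t\|\le4\alpha\sum_{k<T_{\rm c}}(|\rho_k|+|\tilde\rho_k|).$$

By Cauchy–Schwarz, the slow modes together incur an extra mean-square error of at most $C\alpha^2\tau^2R^2$. The average incurs at most $C\alpha^2\tau^2\sigma^2$.

If a slow mode exists, then $\delta+\alpha\mu\le18\alpha$, so $\tau\le18\chi/(\delta+\alpha\mu)$. Also $\alpha\tau\le2\chi/\mu$. The extra errors are thus absorbed in (9) and (8). ∎

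*Corollary 1.* For a small enough $c$, take

$$\alpha=c\min\Big\{1-\gamma,\ \frac{\tau}{m^2},\ \frac{\epsilon\mu}{\tau(\sigma^2+R^2)},\ \frac\delta{\sqrt\mu}\Big\}.$$

Then $\chi\le2$ and $\delta^2/(\delta+\alpha)\ge\alpha\mu/3$. Thm. 2 gives

$$\mathcal E_t+\mathcal C_t\le C(\|\theta_0-\theta^*\|^2+R^2/\mu^2)e^{-c\alpha\mu t}+\epsilon/2,$$

so $\tilde{\mathcal O}(1/(\alpha\mu))$ iterations suffice. ∎

## B Proof of Theorem 3

The left side of (10) equals $\|\sum_{t<T}X_t\|/T$. By Lemma 2 and the parameters in Appendix A, the $\Pi_{\rm f}$ and $\Pi_-$ parts of the sum have norms at most $8\alpha R/\delta^2$ and $8\alpha R/\nu^2$.

For a slow mode, $w_t=\alpha\rho_t\phi_t$, and Young's inequality gives

$$2\langle p_t,w_t\rangle\le\frac{\alpha(1-\gamma)}2(\phi_t^\top x_t)^2+\frac{2\alpha\rho_t^2}{1-\gamma}+\frac{\ell^2\|u_t\|^2}{512\alpha}+\frac{\alpha\rho_t^2}8.$$

Combining this with (6), (7), and $\ell\ge\delta$ yields

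$$V_{t+1}\le\Big(1-\frac{\delta^2}{640\alpha}\Big)V_t+\frac{3\alpha\rho_t^2}{1-\gamma}.$$

Sum over the slow modes and iterate from $V_0=0$ to get $\sum_jV_T^j\le1920\alpha^2R^2/[\delta^2(1-\gamma)]$. Since $\sum_{t<T}x_t=u_T/\ell$ and $\|u_T\|^2\le2V_T$,

$$\Big\|\sum_{t<T}\Pi_{\rm s}X_t\Big\|^2\le\frac{3840\,\alpha^2R^2}{\delta^4(1-\gamma)}.$$

Orthogonality and $3840+64\le63^2$ finish the proof. ∎

## C Proof of Theorem 4

**Part (a).** In this part, constants may depend on $(P,\phi,\gamma,\psi)$. Take $\alpha_0\le\min\{1-\gamma,10^{-3}\}$. Then (8) holds, because $\bar\theta_t$ does not depend on $W$. A unitary eigenbasis of $W$ splits (4) into modes (5) with complex $\ell$.

*Fast modes.* Since $2W-I$ is stochastic, $|1-2\ell|\le1$, that is, $|\ell|^2\le\operatorname{Re}\ell$. Thus $|1-\ell|^2\le1-|\ell|/\sqrt2$, and so $|1-\ell|\le1-|\ell|/3$. As in Appendix A, Lemma 2 covers the span of all modes with $|\ell|>144\alpha$, using $M=6$ and $\beta=\max\{\bar\delta,144\alpha\}/6$.

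*A sector bound.* For $x\in\mathbb C^d$ and $f(s)=\phi(s)^\top x$, we have $x^*Ax=-\|f\|_\pi^2+\gamma\langle f,Pf\rangle_\pi$. As $P$ is a contraction on $L^2(\pi)$,

$$\operatorname{Re}(e^{i\vartheta}x^*Ax)\le-(\cos2\psi-\gamma)\|f\|_\pi^2\le-c\|x\|^2\qquad(|\vartheta|\le2\psi).\tag{11}$$

Substituting $x=A^{-1}y$ and conjugating gives $\operatorname{Re}(e^{i\vartheta}y^*A^{-1}y)\le-c\|y\|^2$ for the same $\vartheta$.

*The mean dynamics of a slow mode.* Put $\kappa=\ell/\alpha$, so that $0<|\kappa|\le144$, and let

$$K=\begin{pmatrix}A-2\kappa I&-\kappa I\\ \kappa I&0\end{pmatrix},\qquad n(z)^2=\|x\|^2+|\kappa|^2\|u\|^2.$$

We claim that there is a Hermitian $Q$ such that, uniformly in $\kappa$,

$$cI\preceq Q\preceq CI,\qquad2\operatorname{Re}z^*QKz\le-c\,n(z)^2,\qquad\|p\|\le Cn(z),\tag{12}$$

where $p$ now denotes the first block of $Qz$.

For small $|\kappa|$, set $y=u-\kappa A^{-1}x$ and $z^*Qz=c_0\|x\|^2+\|y\|^2$. The first and third claims are immediate. Along $\dot z=Kz$ we have $\dot y=\kappa^2A^{-1}(2x+u)$. Therefore

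$$2\operatorname{Re}z^*QKz\le-2c_0\mu\|x\|^2+2c_0|\kappa|\|x\|\|u\|-c|\kappa|^2\|u\|^2+C|\kappa|^2\|x\|(\|x\|+\|u\|).$$

Choose $c_0$ small, and then $\kappa_0$ small. Young's inequality gives (12) for $|\kappa|\le\kappa_0$.

For any nonzero $\kappa$ with $|\arg\kappa|\le\psi$, the matrix $K$ is invertible. If it had an eigenvalue $i\omega$ with real $\omega\ne0$, then $a=(i\omega+\kappa)^2/(i\omega)$ would be an eigenvalue of $A$. For $\omega>0$ we have $\arg(i\omega+\kappa)\in[-\psi,\pi/2]$, and symmetrically for $\omega<0$. Hence $|\arg a|\le\pi/2+2\psi$, which contradicts (11).

Since $K$ is Hurwitz for small $\kappa$, continuity makes it Hurwitz throughout the sector. On the compact range $\kappa_0\le|\kappa|\le144$, the solution of $K^*Q+QK=-I$ is positive definite and continuous in $\kappa$, so it satisfies (12).

*Dissipation.* Let $\hat A(s)=\sum_{k\ge0}\mathbb E[A_k-A\mid s_0=s]$, or $\hat A=0$ for i.i.d. data. Define

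$$V_t=z_t^*Qz_t+2\alpha\operatorname{Re}p_t^*\hat A(s_t)x_t,$$

which is comparable to $\|z_t\|^2$ for small $\alpha$. The increment $d_t=z_{t+1}-z_t$ obeys $\|d_t\|\le C(\alpha n(z_t)+\|w_t\|)$. Using $\mathbb E[A_t-A\mid\mathcal F_t]=\hat A(s_t)-\mathbb E[\hat A(s_{t+1})\mid\mathcal F_t]$, we find

$$\begin{aligned}\mathbb E[V_{t+1}-V_t]={}&\mathbb E\big[2\alpha\operatorname{Re}z_t^*QKz_t+2\operatorname{Re}p_t^*w_t+d_t^*Qd_t\big]\\&+2\alpha\operatorname{Re}\mathbb E\big[p_{t+1}^*\hat A(s_{t+1})x_{t+1}-p_t^*\hat A(s_{t+1})x_t\big].\end{aligned}$$

The last line is at most $C\alpha\,\mathbb E[n(z_t)\|d_t\|+\|d_t\|^2]$. For small $\alpha_0$, it follows that

$$\mathbb E[V_{t+1}-V_t]\le\mathbb E\big[-c\alpha\,n(z_t)^2+2\operatorname{Re}p_t^*w_t+C\|w_t\|^2\big].$$

Define $D_t$ as before, using $|\ell|$ and squared moduli. Then $D_t\le C\alpha n(z_t)^2$. Thus (7) holds in expectation, and (6) holds by direct estimation from (5), both with different constants.

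These are the only properties of the energy used in the $L^2$ arguments of Appendices H and I. Lemma 4(b) and inequality (16) apply to complex vectors through their real and imaginary parts. Hence Lemma 5 holds with $|\ell|$ in place of $\ell$, and we sum over modes as in Appendix A. Finally, an arbitrary initial law multiplies the stationary bound by at most $1/\min_s\pi(s)$.

**Part (b).** We first record a formula. If $A_t=a$ is a constant scalar, $w_t=\alpha b$, and $z_0=0$, then differencing (5) gives

$$x_t=\alpha b\sum_{k<t}\xi_1^{\,t-1-k}\xi_2^{\,k},\qquad\text{where $\xi_1,\xi_2$ solve }(\xi-1+\ell)^2=\alpha a(\xi-1).\tag{13}$$

Since $x_{t+1}-\xi_2x_t=\alpha b\,\xi_1^t$, the sequence is unbounded if $b\ne0$ and either root lies outside the closed unit disc.

Take states $\mathbb Z_J$ with $J\ge3$, and $\phi(s)=(\cos\frac{2\pi s}J,\sin\frac{2\pi s}J)^\top$. With probability $\varrho<1$ the chain moves from $s$ to $s+k$, and otherwise it resamples uniformly. With $\omega=2\pi k/J$, the matrix $A$ has eigenvectors $(1,\pm i)^\top$, and one of its eigenvalues is $a=(\gamma\varrho e^{i\omega}-1)/2$. Choose $\omega$ near $2\psi$ and $\varrho$ near $1$, so that

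$$2\operatorname{Re}(e^{2i\psi}\bar a)=\gamma\varrho\cos(2\psi-\omega)-\cos2\psi>0.$$

Give agent 1 the reward $1+\cos(2\pi s/J)$, and give the others $0$. With $S$ the cyclic shift on four agents, let

$$W=(1-g)I+\tfrac g2\big[(1+\tan\psi)S+(1-\tan\psi)S^\top\big],\qquad0<g\le\tfrac12.$$

The nonzero eigenvalues of $L$ are $g(1\pm i\tan\psi)$ and $2g$, so $W\in\mathcal W_\psi$.

Consider the mode $\ell=g(1+i\tan\psi)$. Its mean input is a nonzero multiple of $(1,0)^\top$. Under i.i.d. data, the component of $\mathbb Ex_t$ belonging to $a$ therefore obeys (13) with $b\ne0$. As $g\to0$, one root equals $1+\ell^2/(\alpha a)+\mathcal O(g^3)$. Its real part exceeds $1$ for small $g$. Hence $\mathbb Ex_t$, and with it $\mathcal C_t$, is unbounded. ∎

## D Proof of Proposition 1

Take $d=1$, $\phi\equiv1$, and a unit vector $v$ with $Lv=\delta v$. A constant $r_\circ$ keeps the rewards nonnegative.

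(a) Let $s_t\in\{\pm1\}$ be stationary and flip with probability $(1-\varrho)/2$. The rows of $P^k$ are at distance $\varrho^k$, which gives the bounds on $\tau$. Set $r_t^n=r_\circ+(\sigma+R\sqrt Nv_n)s_t$.

The average ($\ell=0$) and the mode $v$ ($\ell=\delta$) are outputs of linear filters driven by $\sigma s_t$ and $Rs_t$. The filters are stable by Lemma 4, with frequency response

$$\frac{\alpha y}{y^2+(2\ell+\alpha\mu)y+\ell^2},\qquad y=e^{i\omega}-1.$$

Put $g=\ell+\alpha\mu\le1-\varrho$. For $g/2\le|\omega|\le g$, we have $g/4\le|y|\le g$, so the response has modulus at least $\alpha/(16g)$. On this band, the spectral density of $s_t$ is

$$\frac{1-\varrho^2}{(1-\varrho)^2+\varrho|y|^2}\ge\frac1{2(1-\varrho)}\ge\frac\tau4.$$

Integrating over the band gives a limiting variance of at least $c\alpha^2\tau/g$ times $\sigma^2$ or $R^2$.

(b) Take one state, $\gamma=0$, and $r^n=r_\circ+R\sqrt Nv_n$. Then (13) holds with $a=-1$, $b=R$, and $\xi_i=1-y_i$, where $y_1<y_2$ solve $y^2-(2\delta+\alpha)y+\delta^2=0$. Here $\delta+\alpha/2\le y_2\le2\delta+\alpha$ and $y_1=\delta^2/y_2\le1/2$. Both claims follow from

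$$x_t\ge\alpha R(1-y_1)^t\,\frac{1-(1-y_2)^t}{y_2},\qquad\sum_{t\ge0}x_t=\frac{\alpha R}{y_1y_2}=\frac{\alpha R}{\delta^2}.$$

(c) For DTDL, $x_t=\frac{\alpha R}{\delta+\alpha}[1-(1-\delta-\alpha)^t]$ and $\bar\theta_t-\theta^*=(1-\alpha)^t(\theta_0-\theta^*)$. Accuracy $\epsilon\le1/16$ forces $(1-\alpha)^t\le1/4$, and hence $\alpha t\ge3/4$. It then forces $\alpha/(\delta+\alpha)\le4\sqrt\epsilon/3\le1/3$, and hence $\alpha\le2\delta\sqrt\epsilon$.

(d) Use the problem in (b), with $v$ an eigenvector for $\lambda_N$. The polynomial $(\xi-\lambda_N)^2+\alpha(\xi-1)$ equals $\nu^2-2\alpha<0$ at $\xi=-1$. It therefore has a root below $-1$, and (13) is unbounded. ∎

## E Proof of Lemma 1

Set $Z_t=\alpha(\Psi_t-G_t)+L\Theta_t$, so that $Z_0=0$. By (3),

$$Z_{t+1}-Z_t=-\alpha L\Psi_t+L(-L\Theta_t+\alpha\Psi_t)=-L^2\Theta_t.$$

Hence $Z_t=-\sqrt NLU_t$. Also $\Theta_{t+1}=\Theta_t-2L\Theta_t+Z_t+\alpha G_t$. Since $\mathbf 1^\top L=0$, averaging the rows gives (2), and subtracting the average gives (4). ∎

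## F Proof of Lemma 2

Let $F_t=\alpha(X_tA_t^\top+B_t)$ and $Y_t=X_t+U_t$. Then (4) reads $Y_{t+1}=WY_t+F_t$ and $X_{t+1}=WX_t-LY_t+F_t$. Therefore

$$X_t=\sum_{k<t}H_{t-1-k}F_k,\qquad\sum_{k<t}H_k=tW^{t-1}.\tag{14}$$

Write $B_k=\bar B+\Xi_k$, where $\bar B=\mathbb E_\pi B_k$. The contribution of $\bar B$ to $\Pi X_t$ has norm at most $(\alpha R/\beta)(1-\beta)^t$.

For $k'>k$, (1) gives $\|\mathbb E[\Xi_{k'}\mid\mathcal F_{k+1}]\|\le CR\,2^{-(k'-k)/\tau}$. Expanding the square yields

$$\mathbb E\Big\|\sum_{k<t}\Pi H_{t-1-k}\Xi_k\Big\|^2\le CR^2M^2\sum_{i,j\ge0}(1-\beta)^{i+j}2^{-|i-j|/\tau}\le\frac{CR^2M^2\tau}\beta.$$

Let $f_t=\|\Pi X_t\|_{L^2}$ and $g=C\alpha RM\sqrt{\tau/\beta}$. Since $2\alpha M\le\beta/2$,

$$f_t\le\frac{\alpha R}\beta(1-\beta)^t+g+\frac\beta2\sum_{k<t}(1-\beta)^{t-1-k}f_k.$$

Induction gives $f_t\le(\alpha R/\beta)(1-\beta/2)^t+2g$, which proves the first claim.

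Pathwise, (14) gives $\|\Pi X_t\|\le\frac14(R+2\max_{k<t}\|\Pi X_k\|)$. Thus $\|\Pi X_t\|\le R/2$ and $\|\Pi F_t\|\le2\alpha R$. Summing (14) over $t<T$ gives

$$\Big\|\sum_{t<T}\Pi X_t\Big\|\le2\alpha R\sum_{k\ge0}\|k\Pi W^{k-1}\|_{\rm op}\le\frac{2\alpha R}{\beta^2}.\qquad∎$$

## G Proof of Lemma 3

The first two claims in (6) follow from $\varepsilon\le1/4$, $\alpha\le10^{-3}$, and $\ell\le16\alpha$.

Drop the index $t$, and write $a=\phi^\top x$, $e=(\gamma\phi'-\phi)^\top x$, and

$$\Delta=x_{t+1}-x=-2\ell x-\ell u+\alpha e\phi+w.$$

Cauchy–Schwarz with weights $\frac12,\frac16,\frac16,\frac16$ gives

$$\|\Delta\|^2\le2\ell^2\|u\|^2+24\ell^2\|x\|^2+6\alpha^2e^2+6\|w\|^2.\tag{15}$$

Adding $\|u_{t+1}-u\|^2=\ell^2\|x\|^2$ proves the third claim in (6).

*The network terms.* Let $Q_t=\|z_t\|^2+2\varepsilon\langle x_t,u_t\rangle$. When $Q_{t+1}$ is expanded, the terms $\pm2\ell\langle x,u\rangle$ cancel, leaving

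$$\begin{aligned}Q_{t+1}-Q_t\le{}&-(4-2\varepsilon)\ell\|x\|^2-2\varepsilon\ell\|u\|^2-4\varepsilon\ell\langle x,u\rangle+2\varepsilon\alpha e\,\phi^\top u\\&+2\alpha ae+2\langle p,w\rangle+2\|\Delta\|^2+2\ell^2\|x\|^2.\end{aligned}$$

Use $4|\langle x,u\rangle|\le4\|x\|^2+\|u\|^2$ and $2\varepsilon\alpha|e|\|u\|\le\alpha e^2/16+\varepsilon\ell\|u\|^2/4$. The first line on the right is then at most

$$-\tfrac52\ell\|x\|^2-\tfrac34\varepsilon\ell\|u\|^2+\tfrac1{16}\alpha e^2.$$

*The TD term.* Since $a+e=\gamma\phi'^\top x$,

$$2ae=-e^2-a^2+\gamma^2(\phi'^\top x)^2.$$

For i.i.d. data, $\phi'^\top x$ and $a$ have the same conditional law given $\mathcal F_t$. Thus $\mathbb E[2ae]\le-\mathbb Eq_t(x)$.

Along a trajectory, $\phi'^\top x=a_+-\phi_{t+1}^\top\Delta$, where $a_+=\phi_{t+1}^\top x_{t+1}$. Convexity gives $\gamma^2(\phi'^\top x)^2\le\gamma a_+^2+\|\Delta\|^2/(1-\gamma)$. As $\alpha\le1-\gamma$,

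$$2\alpha ae\le-\alpha q_t(x)+\alpha\gamma(a_+^2-a^2)+\|\Delta\|^2.$$

The middle term is cancelled by the last term of $V_t$.

*The remainder.* By (15), $74\ell\le3/2$, and $6\ell^2=384\alpha\varepsilon\ell\le\varepsilon\ell/2$,

$$3\|\Delta\|^2+2\ell^2\|x\|^2\le\tfrac32\ell\|x\|^2+\tfrac12\varepsilon\ell\|u\|^2+18\alpha^2e^2+18\|w\|^2.$$

Adding the estimates proves (7), because $\varepsilon\ell/4=\ell^2/(256\alpha)$ and $(\frac1{16}+18\alpha)e^2\le q_t(x)/2$. ∎

## H Proof of Lemma 4

We begin with an estimate that holds for any input $w_t$. Taking stationary means in the identity for $2ae$ gives, for fixed $x$,

$$-2x^\top Ax=\mathbb E_\pi[e^2+(1-\gamma^2)a^2]\le2\,\mathbb E_\pi q_t(x).$$

Hence $\mathbb E_\pi q_t(x)\ge\mu\|x\|^2$. Also $0\le q_t(x)\le4\|x\|^2$. Given $\mathcal F_t$, the law of $\zeta_{t+m}$ is within total variation $\mu/8$ of stationarity. Therefore

$$\tfrac\mu2\mathbb E\|x_t\|^2\le\mathbb Eq_{t+m}(x_t)\le2\mathbb Eq_{t+m}(x_{t+m})+8\mathbb E\|x_{t+m}-x_t\|^2.\tag{16}$$

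By (6), this implies

$$\alpha\mu\,\mathbb E\|x_t\|^2\le C\,\mathbb ED_{t+m}+C\alpha m\sum_{k=t}^{t+m-1}\mathbb E\big[\alpha D_k+\|w_k\|^2\big].\tag{17}$$

(a) With $w_t=0$, (6) and (7) give $V_{t+1}\le(1-\ell^2/(320\alpha))V_t$, pathwise or in expectation. Iterate and apply (6).

(b) We may take $u_t=0$. By (7), $\mathbb EV_t$ is nonincreasing and $\sum_t\mathbb ED_t\le\mathbb EV_0$. Summing (17) over $t$ and using $\alpha m\le\chi$ gives

$$(n+1)\mathbb EV_n\le\sum_{t\ge0}\mathbb EV_t\le\frac{C\chi^2}{\alpha\mu}\mathbb EV_0.$$

This holds from every starting time. Thus $\mathbb EV_t$ halves every $\lceil C\chi^2/(\alpha\mu)\rceil$ steps.

(c) Let $g=c\alpha\mu/\chi^2$ be the rate in (b). Let $r=c\ell^2/\alpha$ be a rate valid in (a), with $c$ small enough that $r\le\ell/2$. Write (5) as $x_{t+1}=(I+\alpha A_t)x_t-\ell(2x_t+u_t)$. Superposition, (a), and (b) give

$$\|x_t\|_{L^2}\le Ce^{-gt}\|x_0\|_{L^2}+C\ell\sum_{k<t}e^{-g(t-1-k)}e^{-rk}\|z_0\|_{L^2}.$$

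If $\ell\le g$, then $r\le g/2$, and the right side is at most $Ce^{-rt}(\|x_0\|_{L^2}+(\ell/g)\|u_0\|_{L^2})$. If $\ell>g$, use (a) directly. The claim follows from $\min\{1,\ell/g\}\le C\chi^2\ell/(\ell+\alpha\mu)$. ∎

## I Proof of Lemma 5

*A stationary solution.* Extend the data to a stationary sequence indexed by $\mathbb Z$, and put $\xi_t=\rho_t\phi_t-b$. For each $k<t$, run the free recursion from the state $(\alpha\xi_k,0)$ at time $k+1$ up to time $t$. Let $z_t^\circ$ be the sum of the results.

The series converges in $L^2$, by Lemma 4(a) if $\ell>0$ and by Lemma 4(b) if $\ell=0$. It defines an adapted solution of (5) with input $\alpha\xi_t$, jointly stationary with the data.

*Its mean dissipation.* Let $\bar D=\mathbb ED_t^\circ$. Stationarity and (7) give

$$\bar D\le2\alpha\mathbb E\langle p_t^\circ,\xi_t\rangle+18\alpha^2\varsigma^2.$$

The function $h$ solves the Poisson equation $\mathbb E[\xi_t\mid\mathcal F_t]=h(s_t)-\mathbb E[h(s_{t+1})\mid\mathcal F_t]$. Using stationarity again, followed by Cauchy–Schwarz and (6),

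$$\mathbb E\langle p_t^\circ,\xi_t\rangle=\mathbb E\langle p_{t+1}^\circ-p_t^\circ,h(s_{t+1})\rangle\le C\tau\varsigma\big(\sqrt{\alpha\bar D}+\alpha\varsigma\big).$$

Young's inequality yields

$$\bar D\le C\alpha^2\tau(1+\alpha\tau)\varsigma^2\le C\chi\alpha^2\tau\varsigma^2.$$

Combine this with the definition of $D_t$, inequality (17), and $\alpha m^2\le\chi\tau$ to obtain

$$\mathbb E\|x_t^\circ\|^2\le\frac{C(\chi^2\bar D+\alpha^3m^2\varsigma^2)}{\ell+\alpha\mu}\le\frac{C\chi^3\alpha^2\tau\varsigma^2}{\ell+\alpha\mu},\qquad\ell\|u_t^\circ\|_{L^2}\le16\sqrt{\alpha\bar D}\le C\chi\alpha\varsigma.\tag{18}$$

*The transient.* If $\ell=0$, then $x_t-x_t^\circ$ is the free response from $-x_0^\circ$. Lemma 4(b) and (18) prove the claim.

If $\ell>0$, then $(x_t-x_t^\circ,\ u_t-\alpha b/\ell-u_t^\circ)$ is a free solution. Since $\|b\|\le\varsigma$, Lemma 4(c) and (18) give

$$\|x_t-x_t^\circ\|_{L^2}\le Ce^{-c\ell^2t/\alpha}\Big(\|x_0^\circ\|_{L^2}+\frac{\chi^3\alpha\varsigma}{\ell+\alpha\mu}\Big).$$

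Adding $\|x_t^\circ\|_{L^2}$, squaring, and applying (18) completes the proof. ∎
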